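# One Message Is Enough: Shuffling with Short Messages and No Trusted Dealer

Claude

*Autonomous unpublished manuscript*

## Abstract

The *shuffle model* of differential privacy keeps the main attraction of the local model: each user sends a report and leaves. It also assumes a trusted shuffler. The known ways of removing this assumption require each of the $n$ users to send $\Omega(n)$ bits, or require interaction, or rely on a trusted dealer.

We show that none of these is necessary. Under the decisional Diffie–Hellman assumption, we construct a shuffle protocol whose only setup is a short public random string and one independently generated public key per user. Each later shuffle consists of *one message from each user* to an untrusted server. For $\ell$-bit inputs and security parameter $\kappa$, a message has $\ell\cdot\mathrm{poly}(\kappa,\log n)$ bits, and the server runs in time $n\ell\cdot\mathrm{poly}(\kappa,\log n)$. A semi-honest server colluding with any statically chosen constant fraction of the users learns only the multiset of inputs. With a common reference string and the SXDH assumption, the same holds for malicious coalitions.

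Consequently, every efficient one-round shuffle-model protocol can be run with the communication pattern of the local model. It keeps its accuracy, and its privacy against such coalitions holds computationally. The result is asymptotic. It requires every user to send its message, which is unavoidable for one-message shuffling.

## 1 Introduction

In the *local model* of differential privacy, each user randomizes its own data and sends a single report to a server. This is easy to deploy, but requires a great deal of noise. The *shuffle model* [12, 16, 5] recovers much of the accuracy of a trusted curator by passing the reports through a trusted shuffler, so that the server sees only their multiset.

Gordon, Katz, Liang, and Xu [18] asked how cheaply the users can do the shuffler's job themselves. A dining cryptographers network [14] needs only one message per user, but that message has $\Omega(n)$ bits. Gordon et al. use a public-key infrastructure (PKI) and onion routing to reduce the total communication to $O(n\log n)$ for fixed security and privacy parameters. Their protocol tolerates any constant fraction of semi-honest users.

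They pay for this in three ways. Security is relaxed to $(\epsilon,\delta)$-*differential obliviousness*. The adversary must not observe links between honest users. Finally, users must stay online to relay messages for $\Theta(\log(1/\delta))$ rounds, between 30 and 171 in their estimates. The other protocols we know with short messages are also interactive, or need a trusted dealer. This leaves a basic question: can the shuffler be removed while each user still sends just one short report?

**Our contributions.** We show that it can.

**Theorem 1.1.** *Fix a constant $\gamma>0$ and assume DDH. There is a shuffle protocol for $n$ users with $\ell$-bit inputs that has the following properties.*

1. *The setup consists of a public random string and one independently generated key per user, each of size $\mathrm{poly}(\kappa,\log n)$. It can be reused for any polynomial number of sessions.*
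2. *In a session, each user receives nothing and sends one message, computed in time $\ell\cdot\mathrm{poly}(\kappa,\log n)$. From all $n$ messages the server recovers the multiset of inputs in time $n\ell\cdot\mathrm{poly}(\kappa,\log n)$.*
3. *An efficient semi-honest adversary who sees all messages, and corrupts the server and up to $(1-\gamma)n$ users chosen before the setup, learns only the multiset of honest inputs (Definition 2.1).*

*Given a common reference string and assuming SXDH, items 2 and 3 can be achieved for malicious adversaries.*

A semi-honest server can choose the random string itself, so the first part needs no more trust than the protocol of [18]. It removes all three drawbacks above. Because the guarantee is full security, it also applies to multi-message shuffle protocols, with no loss in $\epsilon$ (Corollary 4.3).

The main obstacle affects every one-message protocol. The server and a corrupted user can repeat the decoding with many different inputs for that user [21, 8]. The natural approach of garbling a sorting circuit therefore has no security guarantee, since the adversary knows *both* labels of some input wires.

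We instead garble a network of switches whose settings are secret and independent of the data. We prove that knowing both labels of an input wire reveals the route taken by that input, and nothing about the switches off that route. As in onion routing, the routes of corrupted users are harmless, because the honest inputs still mix. Moreover, each piece of the garbled network depends on few secrets. A small committee can thus release each piece directly to the server, using only the keys in the PKI.

### 1.1 Related Work

**Interactive shuffling.** Movahedi et al. [25] and Alon et al. [2] use committees to obtain polylogarithmic communication per user. Their protocols take logarithmically or polylogarithmically many rounds and need an honest majority. Bell et al. [9] use constantly many rounds and linear communication per user. Balle et al. [4] give multi-round protocols with $\tilde O(\sqrt n)$ communication per user, or with logarithmic average and linear worst-case communication.

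**Non-interactive shuffling.** Chen et al. [15] show that linear-size messages are necessary in an information-theoretic model of secure aggregation. The anonymous router of Shi and Wu [27] has short messages, but needs a trusted dealer and quadratic server time. Bünz et al. [13] obtain subquadratic time by relaxing to differential anonymity, again with a dealer. The public shuffle of Adida and Wikström [1] needs a later joint decryption.

The work closest to ours is that of Fernando et al. [17]. They achieve quasi-linear server time with a dealer and indistinguishability obfuscation, by obfuscating the gates of a routing network. The idea of protecting such a network gate by gate, while conceding the corrupted routes, appears there. We need neither obfuscation nor a dealer. On the other hand, [27, 17] tolerate any number of corrupted users, whereas our cost grows with $1/\gamma$.

**Non-interactive secure computation.** Beimel et al. [8] study general one-message protocols with correlated randomness. Halevi et al. [20] replace that randomness by a PKI using obfuscation, and Benhamouda and Lin [11] obtain a reusable setup from reusable two-round computation. In these general constructions a user's cost is polynomial in $n$. We use the same tool as [11], but only within small committees.

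**Other ingredients.** The format of our garbled gates is standard [28, 7], and the hybrid argument in Lemma 3.2 follows Lindell and Pinkas [23]. What we add is the simulation when both labels of some inputs are known. The network is the swap-or-not shuffle of Hoang, Morris, and Rogaway [22]. Lemma 3.3 is their argument, in the conditional form we need.

## 2 Definitions

Users are numbered $0,\ldots,n-1$. We write $A$ for the set of corrupted users and $H$ for the set of honest users. The server is always corrupted. Adversaries are nonuniform and run in polynomial time, and $n$, $\ell$, and $1/\gamma$ are bounded by polynomials in $\kappa$. In cost bounds, $\mathrm{poly}$ denotes a fixed polynomial that does not depend on those bounds.

**One-message shuffle protocols.** Such a protocol consists of four algorithms.

- $\mathsf{Setup}$ samples public parameters $\mathsf{pp}$.
- Each user independently runs $(\mathsf{pk}_i,\mathsf{sk}_i)\leftarrow\mathsf{Gen}(\mathsf{pp},i)$. Everyone has random access to the directory $\mathsf{PK}=(\mathsf{pp},\mathsf{pk}_0,\ldots,\mathsf{pk}_{n-1})$.
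- In session $\tau=1,2,\ldots$, user $i$ has input $y_i\in\{0,1\}^\ell$ and sends the single message $c_i\leftarrow\mathsf{Send}(\mathsf{sk}_i,\mathsf{PK},\tau,y_i)$.
- The server outputs $\mathsf{Dec}(\mathsf{PK},\tau,c_0,\ldots,c_{n-1})$.

When everyone follows the protocol, the output must be the multiset $\{y_i\}$ except with negligible probability.

**Definition 2.1.** *The protocol is* secure for $t$ corrupted users *if the adversary's views in the following experiment for $b=0$ and $b=1$ are computationally indistinguishable.*

1. *The adversary chooses $A$ with $|A|\le t$, and a number of sessions $q$. For each $\tau\le q$ it chooses honest input vectors $\mathbf y^{\tau,0},\mathbf y^{\tau,1}$ that are rearrangements of each other.*
2. *The parameters and honest keys are generated. The adversary gets $\mathsf{pp}$ and the honest public keys.*
3. *The corrupted public keys are fixed. For a* semi-honest *adversary, $\mathsf{Gen}$ is run on uniform coins that the adversary sees. A* semi-malicious *adversary chooses these coins. A* malicious *adversary chooses the keys arbitrarily.*
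4. *The adversary gets $\mathsf{Send}(\mathsf{sk}_i,\mathsf{PK},\tau,y_i^{\tau,b})$ for all $i\in H$ and $\tau\le q$.*

The view can then be simulated from the multisets of honest inputs, by running the honest users on these inputs in sorted order. In particular, a secure protocol satisfies the computational form of differential obliviousness [18] with $\epsilon=0$ and negligible $\delta$.

**Reusable two-round computation.** Consider $p$ parties with inputs $K_1,\ldots,K_p\in\{0,1\}^\kappa$. Party $j$ computes
$$(\mathsf{com}_j,\mathsf{st}_j)\leftarrow\mathsf{First}(1^\kappa,1^p,j,K_j)$$
and publishes its *first message* $\mathsf{com}_j$. Later, for any circuit $C$, it can compute a *second message* $\mathsf{Second}(\mathsf{st}_j,\mathsf{com}_1,\ldots,\mathsf{com}_p,C)$. Given all first messages and all second messages for $C$, anyone can compute $C(K_1,\ldots,K_p)$, except with negligible probability. The first step takes time $\mathrm{poly}(\kappa,p)$, and the others take time $\mathrm{poly}(\kappa,p,|C|)$.

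Security must hold for every proper subset of corrupted parties, all inputs, and every polynomial-length list of distinct circuits.

- *Semi-honest security* requires an efficient simulator that, given the corrupted inputs, the circuits, and their outputs, produces the corrupted parties' coins and all honest messages.
- *Semi-malicious security* lets the adversary choose the corrupted inputs and coins after seeing the honest first messages. The simulator produces those first messages knowing no inputs or outputs. It then receives the adversary's choices, the circuits, and their outputs, and produces the honest second messages.

In both cases the real and simulated views must be computationally indistinguishable, even given the honest inputs. We use the following known results.

**Theorem 2.2** ([6, 11, 10]). *Reusable two-round computation exists, without setup, with semi-honest security under DDH. It exists with semi-malicious security under SXDH, and also under LWE together with a pseudorandom function in $\mathsf{NC}^1$.*

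(If a semi-honest protocol delivers its output only to participants, add a party with no input whose coins are published inside another party's first message. Counting that party as corrupted gives the public output required above.)

## 3 Shuffling with a Dealer

We first solve the problem with a trusted dealer.

**Theorem 3.1.** *Assume one-way functions exist. A dealer can prepare a session by giving each user $O(\kappa\ell)$ secret bits and publishing $O(n\ell\kappa(\kappa+\log n))$ bits. Each user then sends one message of $O(\kappa\ell)$ bits, and the server recovers the multiset of inputs. The server and any number of colluding users learn nothing else, in the sense of Lemma 3.4.*

**Overview of the proof.** The dealer garbles a network of randomly set switches. At least half of the network's inputs are blanks, which the adversary cannot vary. Step 1 shows that the adversary learns only the corrupted users' routes and the words that emerge at the other outputs. Step 2 shows that, given these routes, the honest words emerge at almost uniformly random positions.

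### 3.1 Notation and Preliminaries

**The network.** Let $N=2^d$ satisfy $2n\le N<4n$, and set $r=5\kappa+8d$. *Positions* are elements of $\{0,1\}^d$, identified with $0,\ldots,N-1$. The *network* is a sequence $a_1,\ldots,a_r$ of independent, uniform, nonzero elements of $\{0,1\}^d$.

There is a *wire* $(h,x)$ for each level $0\le h\le r$ and position $x$. For $1\le h\le r$, layer $h$ has one *gate* for each pair $\{x,x'\}$ with $x'=x\oplus a_h$. Its inputs are $(h-1,x),(h-1,x')$, and its outputs are $(h,x),(h,x')$. Each gate has a *switch bit*. It exchanges its two inputs if the bit is 1, and passes them straight through otherwise.

The switch bits determine a *route* from each wire of level 0 to a wire of level $r$. These routes partition the wires. The route of user $i$ is the one starting at $(0,i)$. Positions $x\ge n$ are called *blank*.

**Garbling one bit.** Let $G$ be a pseudorandom generator. We write $G(s)=G_0(s)\|G_1(s)$, where each block has $2\kappa+2$ bits.

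The *secrets* of a wire $w$ are a mask $\lambda_w\in\{0,1\}$ and seeds $s_w^0,s_w^1\in\{0,1\}^\kappa$. Its *labels* are $\Lambda_w^e=(e,s_w^e)$ for $e\in\{0,1\}$. The label $\Lambda_w^e$ *represents* the value $e\oplus\lambda_w$.

Consider a gate with inputs $u,v$ and outputs $u',v'$. For $e,f\in\{0,1\}$, apply the gate to the values represented by $\Lambda_u^e,\Lambda_v^f$. Let $\Lambda_{u'}^{e'},\Lambda_{v'}^{f'}$ represent the two results. The gate's *table* has the four rows
$$T[e,f]=\big(\Lambda_{u'}^{e'}\,\|\,\Lambda_{v'}^{f'}\big)\oplus G_f(s_u^e)\oplus G_e(s_v^f).$$
Each wire feeds at most one gate, so each block of generator output is used in at most one row.

The *public string* of the garbling consists of all tables, the masks of level $r$, and the label representing 0 on wire $(0,x)$ for every blank $x$. Given one label for each user's wire $(0,i)$, anyone can decrypt one row per gate and obtain the values at level $r$.

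**The protocol.** Let $L=\ell+1$. In each session the dealer chooses uniform switch bits and garbles the network $L$ times, using these same switch bits and independent uniform secrets. It publishes the network and the $L$ public strings. User $i$ receives the secrets of wire $(0,i)$ in all $L$ garblings.

User $i$ sends the $L$ labels representing the bits of the word $1\|y_i$. The server evaluates the garblings and obtains $N$ words. The blanks yield $0^L$, and the remaining words yield the multiset $\{y_i\}$. Correctness and the sizes in Theorem 3.1 follow directly.

### 3.2 Step 1: Only Corrupted Routes Leak

Call a wire *open* if it lies on the route of a user in $A$, and *closed* otherwise. In one garbling, each closed wire $w$ carries a definite bit $\mathrm{val}(w)$, which comes from an honest user or from a blank.

**Lemma 3.2.** *There is an efficient simulator with the following property. Fix the network, the switch bits, the set $A$, and one input bit per honest user. Fix arbitrary secrets for the wires $(0,i)$ with $i\in A$, and let all other secrets be uniform. Then the public string and the honest users' labels are jointly indistinguishable from the simulator's output. The simulator is given only the network, the fixed secrets, the routes of $A$, and the values of the closed wires of level $r$.*

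*Proof.* For a closed wire $w$, let $e_w=\mathrm{val}(w)\oplus\lambda_w$. Call $\Lambda_w^{e_w}$ its *active label* and $s_w^{1-e_w}$ its *inactive seed*. Open wires have no inactive seeds. Call a row *dead* if it is encrypted under at least one inactive seed, and *live* otherwise.

The key observation is this:

> $(*)$ In a live row, the label given for a closed output wire is its active label.

Indeed, the input wire routed to a closed output lies on the same route, so it is closed too. A live row uses that input's active label. The row therefore gives the output the label representing its true value, whatever happens on the gate's other input.

Let hybrid $h$ replace the dead rows of layers $1,\ldots,h$ by independent uniform strings. Hybrid 0 is the real distribution.

We claim that in hybrid $h-1$, the inactive seeds of level $h-1$ occur only as inputs to $G$ in layer $h$. For $h=1$, this holds because the honest and blank labels are active. For $h>1$, the only other place they could occur is inside a row of layer $h-1$. The live rows do not contain them by $(*)$, and the dead rows have been replaced.

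We may therefore replace the outputs of $G$ on these seeds by uniform strings. Every dead row of layer $h$ is then masked by a uniform block used nowhere else, so we obtain hybrid $h$. It follows that hybrids 0 and $r$ are indistinguishable.

It remains to sample hybrid $r$ from the simulator's input. The masks of closed wires are independent and uniform, so the bits $e_w$ are too, whatever the values and switch bits. The simulator thus picks a uniform active label for each closed wire, and uniform secrets for each open wire above level 0. It fills dead rows with uniform strings. It knows the seeds encrypting each live row, and finds the row's two labels as follows.

- A closed output gets its active label, by $(*)$. This does not require the switch bit.
- For an open output $w$, the corrupted routes identify the open input $u$ routed to it. If the row uses $\Lambda_u^e$, then $w$ gets $\Lambda_w^{e\oplus\lambda_u\oplus\lambda_w}$.

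The honest and blank input labels are active labels. At level $r$, the simulator has already chosen the masks of open wires, and it sets $\lambda_w=e_w\oplus\mathrm{val}(w)$ for closed wires. The result is distributed exactly as hybrid $r$. $\square$

### 3.3 Step 2: Honest Inputs Still Mix

**Lemma 3.3.** *Fix $A$, and choose the network and switch bits at random. Let $Z$ consist of the network and the routes of $A$. Let $P$ list the final positions of the honest users. Let $P'$ be a uniform list of $|H|$ distinct positions at which no route of $A$ ends. Then $(Z,P)$ and $(Z,P')$ have statistical distance at most $2^{-\kappa}$.*

*Proof.* Fix a target user and a set $T$ of other users. Let $\mathcal F_h$ consist of $a_1,\ldots,a_h$ and the routes of $T$ up to level $h$. Let $V_h$ be the set of positions not occupied by $T$ at level $h$. Its size is $M=N-|T|>N/2$. Let $\mu_h$ be the distribution of the target's position at level $h$ given $\mathcal F_h$, and put
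$$\Phi_h=\sum_{x\in V_h}\big(\mu_h(x)-1/M\big)^2.$$

Passing from $\mathcal F_{h-1}$ to $\mathcal F_h$ reveals $a_h$ and the switch bits of the layer-$h$ gates used by $T$. Given $\mathcal F_{h-1}$, these are independent of the target's position at level $h-1$. The other switch bits of layer $h$ remain uniform.

Thus a gate with exactly one input in $V_{h-1}$ moves that input's probability, unchanged, to a known position. A gate with both inputs $x,x'\in V_{h-1}$ averages their probabilities, which decreases $\Phi$ by $(\mu_{h-1}(x)-\mu_{h-1}(x'))^2/2$.

Each pair of positions forms a gate with probability $1/(N-1)$, and
$$\sum_{\{x,x'\}\subseteq V_{h-1}}\big(\mu_{h-1}(x)-\mu_{h-1}(x')\big)^2=M\Phi_{h-1}.$$
Hence
$$\mathbb E[\Phi_h\mid\mathcal F_{h-1}]=\Big(1-\frac{M}{2(N-1)}\Big)\Phi_{h-1}\le\frac34\,\Phi_{h-1}.$$
Since $\Phi_0\le1$, the Cauchy–Schwarz inequality bounds the expected distance between $\mu_r$ and the uniform distribution on $V_r$ by
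$$\eta=\tfrac12\sqrt N\,(3/4)^{r/2}.$$

Now order the honest users. Let hybrid $j$ contain $Z$ and the true final positions of the first $j$ honest users, with the remaining positions drawn uniformly without replacement from the unused ones.

The distance between hybrids $j-1$ and $j$ is at most the expected distance of the $j$th position from uniform on the unused positions, given $Z$ and the earlier positions. By convexity, conditioning also on the earlier users' entire routes can only increase this quantity. It is therefore at most $\eta$, taking $T$ to be $A$ together with those users.

Finally, $(3/4)^{5/2}<1/2$ and $(3/4)^4<2^{-3/2}$. The total distance is thus at most $n\eta\le N^{3/2}(3/4)^{r/2}\le2^{-\kappa}$. $\square$

### 3.4 Putting it all Together

The next lemma completes the proof of Theorem 3.1.

**Lemma 3.4.** *Consider an adversary that chooses any set $A$, receives a random network, and takes part in polynomially many sessions on that network. In each session it chooses the secrets of the corrupted users' input wires, and honest input vectors $\mathbf y^0,\mathbf y^1$ that are rearrangements of each other. The switch bits and all other secrets are fresh and uniform. It then receives the public strings and the honest labels for $\mathbf y^b$. Its views for $b=0$ and $b=1$ are computationally indistinguishable.*

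*Proof.* Let $q$ bound the number of sessions. Replace the $qL$ garblings, one at a time, by the simulation of Lemma 3.2. Each session is now generated from the adversary's chosen secrets, the variable $Z$, and the words on the closed wires of level $r$. These words are $1\|y_i^b$ at the positions listed in $P$, and $0^L$ elsewhere.

Next replace $P$ by $P'$ in each session. Given the network, a session's switch bits are independent of everything before it. By Lemma 3.3, the view therefore changes by at most $q2^{-\kappa}$ in statistical distance.

The honest words now occupy uniformly random distinct closed positions. The distribution of this arrangement depends only on their multiset, so the view is independent of $b$. $\square$

## 4 A One-Message Shuffle Protocol

We now remove the dealer. Section 4.1 gives the protocol, and Sections 4.2 and 4.3 prove Theorem 1.1. Section 4.4 applies it to differential privacy.

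### 4.1 The Shuffling Protocol

Suppose at least $\gamma n$ users are honest, and set $k=\lceil(\kappa+d)/\gamma\rceil$. The public parameters are the network and independent uniform shifts $z_1,\ldots,z_k\in\mathbb Z_n$. Let $F$ be a pseudorandom function with $\kappa$-bit keys and outputs of $(r+1)(2\kappa+1)$ bits.

**Keys.** User $i$ holds a *personal key* $K_i$. Each position $x$ has *position keys* $K_{x,1},\ldots,K_{x,k}$, where $K_{x,j}$ is held by user $(x+z_j)\bmod n$.

**The dealer's randomness.** Say that a gate is *owned* by the smaller of its two positions. For a session $\tau$ and $0\le\beta\le L$, define
$$R_x(\tau,\beta)=\bigoplus_{j=1}^kF_{K_{x,j}}(\tau,\beta).$$
The string $R_x(\tau,0)$ supplies the switch bits of the gates owned by $x$. For $\beta\ge1$, the string $R_x(\tau,\beta)$ supplies the secrets of wires $(0,x),\ldots,(r,x)$ in garbling $\beta$. The one exception is that the secrets of a user's input wire $(0,i)$ come from $F_{K_i}(\tau,\beta)$.

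**Splitting the public string.** The *piece* of position $x$ consists of the tables of the gates it owns, the mask of wire $(r,x)$, and its input label if $x$ is blank. The $N$ pieces together form the public string. The piece of $x$ depends only on

- the position keys of $x,x\oplus a_1,\ldots,x\oplus a_r$, and
- the personal keys of $x$ and $x\oplus a_1$, when these are users.

Call this set of keys $I_x$. Let $C_{x,\tau,\beta}$ be a circuit that computes from them the piece of $x$ in garbling $\beta$ of session $\tau$. For each $x$ we run an independent *instance* of reusable two-round computation. It has one party for each key in $I_x$, played by the holder of that key.

> **Setup:** Sample $\mathsf{pp}=(a_1,\ldots,a_r,z_1,\ldots,z_k)$.
>
> **Key generation:** User $i$ samples the keys it holds. For each party it plays in each instance, it runs $\mathsf{First}$ on the corresponding key with fresh coins. Its public key is the list of these first messages.
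>
> **Message in session $\tau$:** For each $\beta=1,\ldots,L$, user $i$ sends
> 1. the label of wire $(0,i)$ in garbling $\beta$ that represents bit $\beta$ of $1\|y_i$, and
> 2. the second message for $C_{x,\tau,\beta}$ of each party it plays in each instance $x$.
>
> **Output:** The server recovers all pieces, assembles the public strings, and evaluates them as in Section 3.1.

*Figure 1: A one-message shuffle protocol.*

The circuits do not depend on the users' inputs. A user can therefore compute its whole message without hearing from anyone. Correctness follows from that of the instances and of the dealer's protocol.

**Cost.** Since $N<4n$, a user holds at most $4k+1$ keys. Each key belongs to at most $r+1$ instances. Each instance has at most $k(r+1)+2$ parties, and its circuits have size $\mathrm{poly}(\kappa,k,r)$.

Key generation therefore takes time $\mathrm{poly}(\kappa,\log n,1/\gamma)$. A user reads $O(k^2r^2)$ public keys and computes its message in time $\ell\cdot\mathrm{poly}(\kappa,\log n,1/\gamma)$. The server recovers $NL$ pieces and evaluates $NLr/2$ gates, in time $n\ell\cdot\mathrm{poly}(\kappa,\log n,1/\gamma)$.

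### 4.2 Analysis of Security

**Theorem 4.1.** *Suppose $F$ is a pseudorandom function, $G$ is a pseudorandom generator, and the reusable two-round computation has semi-honest (respectively, semi-malicious) security. Then the protocol of Figure 1 is secure for $(1-\gamma)n$ semi-honest (respectively, semi-malicious) corrupted users.*

*Proof.* The set $A$ is chosen before the shifts. For fixed $x$, the holders of its position keys are $k$ independent uniform users. The probability that some position has no honest holder is thus at most
$$N(1-\gamma)^k\le2^de^{-(\kappa+d)}\le2^{-\kappa}.$$
Condition on shifts for which this does not happen. The network remains random, and every instance has an honest party. We modify the experiment of Definition 2.1 in two steps, for either value of $b$.

*Hybrid 1.* Replace every instance by its simulation, giving the simulator of instance $x$ the true outputs of the circuits $C_{x,\tau,\beta}$.

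We make the replacements one at a time. The reduction for an instance samples all honest keys itself and learns the corrupted keys from their coins. It can therefore produce the honest labels and all other instances, whether real or simulated. The instances use independent coins, and their security holds even given the honest inputs. Each replacement is thus indistinguishable.

*Hybrid 2.* In Hybrid 1, an honest user's key $K$ is used only to evaluate $F_K$, when computing pieces and honest labels. Replace each such $F_K$ by an independent random function. This is indistinguishable by pseudorandomness.

In Hybrid 2 the corrupted keys are independent of these random functions. In the semi-honest case they are sampled independently. In the semi-malicious case they are chosen after the simulated first messages, which use no inputs or outputs.

Every $R_x(\tau,\beta)$ has a summand that is a fresh value of a random function. Hence, given the corrupted keys, all switch bits and wire secrets are independent and uniform, across all sessions. The only exceptions are the secrets of the corrupted users' input wires, which the corrupted personal keys determine.

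Hybrid 2 can therefore be generated by an adversary in Lemma 3.4. This adversary receives the network and obtains the corrupted keys as above. In each session it submits the input-wire secrets they determine, along with $\mathbf y^{\tau,0},\mathbf y^{\tau,1}$. It receives the honest labels and public strings, splits the latter into pieces, and passes the pieces to the simulators. By Lemma 3.4, the views in Hybrid 2 for $b=0$ and $b=1$ are indistinguishable. $\square$

DDH implies the existence of $F$ and $G$. Together with Theorem 2.2, this proves items 1–3 of Theorem 1.1.

### 4.3 Malicious Adversaries

Honest users receive nothing during a session, so a malicious adversary can influence them only through its public keys. It suffices to certify those keys.

We use a non-interactive zero-knowledge argument of knowledge for NP. This means that reference strings and proofs can be simulated. It also means that an indistinguishable reference string can be generated with a trapdoor that extracts a witness from any efficiently produced accepting proof, except with negligible probability. Such arguments exist under SXDH [19] or LWE [26], by the standard step of encrypting the witness under a key in the reference string.

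Add to $\mathsf{pp}$ an independent reference string for each user. User $i$ attaches to its public key a proof, under its own string, that it knows coins on which $\mathsf{Gen}$ produces that key. A user sends nothing if any key it reads has an invalid proof. Each user reads only $O(k^2r^2)$ of the strings, so the time bounds are unchanged.

**Theorem 4.2.** *If the protocol of Figure 1 is secure for $t$ semi-malicious users, then the modified protocol is secure for $t$ malicious users.*

*Proof.* Generate the corrupted users' reference strings with extraction trapdoors, and simulate the honest users' strings and proofs. These changes are indistinguishable.

A semi-malicious adversary can run the resulting experiment. For each corrupted key with a valid proof, it extracts the coins and submits them. For each other corrupted key, it submits default coins. It then withholds the messages of honest users who read an invalid key. The remaining messages do not depend on the keys that were replaced. Unless extraction fails, this reproduces the experiment exactly. $\square$

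With Theorems 2.2 and 4.1, this completes the proof of Theorem 1.1. The same proof works under LWE together with a pseudorandom function in $\mathsf{NC}^1$. The guarantee concerns privacy: malicious users can still spoil the server's output.

### 4.4 Application to Differential Privacy

Consider a one-round shuffle-model protocol in which an efficient randomizer maps each user's data to at most $B$ messages of $\ell$ bits. Following [18], call it *$(\epsilon,\delta)$-DP for $t$ corrupted users* if the joint view of the server and any $t$ or fewer users is $(\epsilon,\delta)$-differentially private in the honest users' data.

**Corollary 4.3.** *Suppose such a protocol is $(\epsilon,\delta)$-DP for $t\le(1-\gamma)n$ corrupted users. In either setting of Theorem 1.1, it can be run without a shuffler, with one message of $B\ell\cdot\mathrm{poly}(\kappa,\log(nB))$ bits per user. The output of an honest execution changes by negligible statistical distance. For every efficient adversary that statically corrupts the server and at most $t$ users, and all data $\mathbf x,\mathbf x'$ differing at one honest user,*
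$$\Pr[\text{adversary outputs }1\mid\mathbf x]\le e^\epsilon\Pr[\text{adversary outputs }1\mid\mathbf x']+\delta+(1+e^\epsilon)\,\mathrm{negl}(\kappa).$$

*Proof.* Each user pads its list to $B$ messages with marked dummies, and plays $B$ users in a shuffle of size $nB$. At least a $\gamma$ fraction of these users are honest. The server discards the dummies and runs the original analysis.

By Definition 2.1, the adversary's view is indistinguishable from one computed from the multiset of honest messages. That multiset is a function of the coalition's view in the shuffle model, so it is $(\epsilon,\delta)$-DP. The inequality follows by post-processing, using indistinguishability once for $\mathbf x$ and once for $\mathbf x'$. $\square$

This is the usual computational form of differential privacy [24].

### 4.5 Limitations

The protocol uses general-purpose secure computation, and the polynomial in its cost is large. We do not claim that it beats interactive protocols at practical sizes. Three other restrictions cannot simply be dropped.

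**All users must send.** Suppose a one-message protocol let the server decode the other users' multiset without the message of user $i$. A server holding all messages could decode with and without $c_i$, and so learn $y_i$.

**Corruptions cannot depend on $\mathsf{pp}$ if users read few keys.** Suppose the message of user $i$ depends only on the keys of a set $Q$ of users determined by $\mathsf{pp}$. An adversary that corrupts $Q\setminus\{i\}$ can generate fresh keys for all users outside $Q\cup\{i\}$. The message $c_i$ is correctly distributed for this new directory, and the adversary holds every other secret key. It computes the other messages on known inputs, decodes, and learns $y_i$.

**Public-key cryptography is needed.** A protocol satisfying Definition 2.1 implies key agreement, by an observation going back to Alpern and Schneider [3]. Alice plays one user and Bob plays the rest. Alice's user and one of Bob's users input random bits, and all others input 0. They exchange public keys and messages in the clear. If the two bits differ, both parties learn Alice's bit, while security hides it from an eavesdropper. Otherwise they repeat.
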